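\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Vs}{V^{\mathrm{sep}}}
\newcommand{\eps}{\varepsilon}

\title{The Sharing Rule for a Household in an Incomplete Market:\\ Domain of Validity and Sharp Worst-Case Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

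\begin{document}
\maketitle

\begin{abstract}
Mbodji, Nguyen-Huu and Pirvu proved that, in a complete It\^o market, a household loses nothing by dividing its initial wealth among separate accounts, and they gave the optimal division. We extend their theorem to semimartingale markets with no unbounded profit with bounded risk in which a constant stream has a finite price. For each such market and each class of concave preferences, we identify the least factor by which capital must be raised for separate accounts to match the common portfolio in all households of the class. When this factor is finite, the complete market formula attains it for regular utilities, with one deflator for all households. If no information arrives exactly at the horizon, separation is costless for all deterministic preferences if and only if options on the num\'eraire portfolio are replicable. It remains so with bounded adapted discount rates if and only if the market is complete. Finally, take a deterministic interest rate and $n\ge2$ members with deterministic preferences and relative risk aversion at least $1-\gamma$. Let $R$ be the best certainty equivalent of discounted terminal wealth, per unit of capital, at risk aversion $1-\gamma$. The factor is at most $\min(n,R)$, and at most $n-(n-1)R^{-1/(n-1)}\le 1+\log R$ if the members value only terminal wealth. Both bounds are sharp.
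\end{abstract}

\section{Introduction}

A household that saves can keep one portfolio, or it can give each member an account. The second arrangement only needs an agreement at the initial date. The first one lets the members insure each other, which matters when the market does not offer that insurance. The purpose of this paper is to determine when the two arrangements are equivalent, and how far apart they can be otherwise.

Since Chiappori \cite{Chiappori}, efficient household decisions have been described by a sharing rule followed by individual optimization. Mbodji, Nguyen-Huu and Pirvu \cite{MNP} obtained such a rule for the Merton problem. Their household starts from a capital $x$ and maximizes
\begin{equation}\label{eq:problem}
\E\left[\int_0^T B^1_tu_1(c^1_t)\,dt+\int_0^T B^2_tu_2(c^2_t)\,dt+B^3_Tu_3(X_T)\right],\qquad B^i_t=e^{-\int_0^t\beta^i(s)ds},
\end{equation}
over two consumption streams and a terminal wealth, with bounded adapted discount rates $\beta^i$. Let $V(x)$ be the value of this problem, and $\Vs(x)$ the best value of $\sum_iV_i(x_i)$ when $x$ is divided among separately managed accounts. Theorem 4.4 of \cite{MNP} states that $V=\Vs$ in a complete It\^o market, and expresses the optimal $x_i$ through the state price density. Incomplete markets are left open there.

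What is known without completeness? For terminal wealth, Xia \cite{Xia} characterizes the situations in which given investors strictly gain from cooperating; see also \cite{PSW}. Stoikov and Zariphopoulou \cite{SZ} show that consumption and terminal wealth do not separate in an incomplete one-factor model. Kramkov and S\^irbu \cite{KSi}, Schachermayer, S\^irbu and Taflin \cite{SST}, and Mostovyi, S\^irbu and Zariphopoulou \cite{MSZ} study markets in which all terminal wealth investors have the same dual optimizer. That optimizer is then maximal for second order stochastic dominance, and \cite{SST} identifies the property with the replicability of options on the num\'eraire portfolio. These results decide whether separation is exact, but do not measure its failure. Losses from linear sharing and from separate accounts have been computed in particular models \cite{JN,CCP}.

We measure the failure in units of capital, in the spirit of Debreu \cite{Debreu}, by the least $\lambda$ such that $V(x)\le\Vs(\lambda x)$. Under the market assumptions of Section \ref{sec:market}, we prove three results.

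First, for any class of concave preferences, a factor $\lambda$ works for households of all sizes if and only if one deflator, multiplied by $\lambda$, dominates all the others (Theorem \ref{thm:main}). For the class of all deterministic preferences, this is second order stochastic dominance at almost every date. For regular utilities, the formula of \cite{MNP} computed with that deflator gives
\[
\sum_iV_i(x_i)\le V(x)\le\sum_iV_i(\lambda x_i).
\]
In a complete market $\lambda=1$, and this is the theorem of \cite{MNP}.

Second, when $\F_{T-}=\F_T$, we find exactly the markets in which \eqref{eq:problem} always separates (Theorem \ref{thm:exact}). With deterministic discount rates they are the weakly complete markets defined below, which include incomplete ones. With adapted rates they are the complete markets. Power utilities suffice to test both conditions.

Third, we obtain the best possible bounds on $\lambda$ in terms of the number of members and of a certainty equivalent return $R$ (Theorem \ref{thm:bounds} and Proposition \ref{prop:sharp}). They require a lower bound on relative risk aversion, which may be zero. If the members discount alike, the worst cost is logarithmic in $R$. If they weight dates differently, with deterministic weights and interest rate, it is $\min(n,R)$. For instance, in an It\^o market with deterministic interest rate and price of risk $\theta$, any number of terminal wealth investors with relative risk aversion at least one need at most the factor $1+\frac12\E\int_0^T|\theta_t|^2dt$.

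Section \ref{sec:market} describes the market and Section \ref{sec:household} the household. Section \ref{sec:solution} contains the sharing rule and the characterization of exactness. Section \ref{sec:application} gives the explicit constants.

\section{The financial market and portfolio properties}\label{sec:market}

\subsection{A possibly incomplete financial market}

The filtration $(\F_t)_{t\in[0,T]}$ satisfies the usual conditions and $\F_0$ is trivial. The market discount factor is $D_t=\exp(-\int_0^tr_sds)$, where $r$ is progressive with integrable paths. Discounted stock prices form an $\R^d$-valued semimartingale $S$. We write $\pi\cdot S$ for stochastic integrals and $\X$ for the set of nonnegative processes $1+\pi\cdot S$.

Let $\Z$ be the set of strictly positive local martingales $Z$ with $Z_0=1$ such that $ZX$ is a local martingale for every $X\in\X$. We assume throughout that $\Z\ne\emptyset$. This is equivalent to the absence of unbounded profit with bounded risk \cite[Proposition 2.1]{CCFM}. There is then a \emph{num\'eraire portfolio}, that is, a strictly positive $N\in\X$ such that $X/N$ is a supermartingale for every $X\in\X$; see \cite{KK}. We set $\zeta:=D/N$.

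\subsection{Admissible plans and deflators}

Let $\kappa:=dt+\delta_T$ on $[0,T]$, let $\mu:=\kappa\otimes\P$ on the optional $\sigma$-field, and write $\langle Y,c\rangle:=\int Yc\,d\mu$. A \emph{plan} is a nonnegative optional process $c$. It is a consumption rate before $T$ and a lump sum at $T$. A capital $x>0$ \emph{finances} $c$ if, for some $\pi$,
\[
x+(\pi\cdot S)_t\ge\int_{[0,t]}D_sc_s\,\kappa(ds),\qquad 0\le t\le T.
\]
By \cite[Lemma 3.1]{CCFM}, this happens if and only if
\[
p(c):=\sup_{Z\in\Z}\langle DZ,c\rangle\le x .
\]
The following assumption is also in force throughout. It holds if $r$ is bounded below.

\begin{assumption}
The constant plan has a finite price: $p(1)<\infty$.
\end{assumption}

A \emph{deflator} is a nonnegative optional process $Y$ such that $\langle Y,c\rangle\le p(c)$ for every plan $c$. The set $\D$ of deflators is convex, closed in measure by Fatou's lemma, and bounded in $L^1(\mu)$ by $p(1)$. Moreover $p(c)=\sup_{Y\in\D}\langle Y,c\rangle$.

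We use two substitutes for compactness. By Koml\'os' theorem, every sequence in $\D$ has forward convex combinations converging a.e.\ in $\D$. By \cite[Theorem 3.1]{Zit}, a family of closed convex subsets of $\D$ has a common point as soon as each finite subfamily has one.

\begin{lemma}\label{lem:minimax}
Let $\Phi$ be a family of functions $\D\to(-\infty,\infty]$, each convex, bounded below and lower semicontinuous in measure. Suppose that $\inf_\D(f_1+\dots+f_n)\le0$ for every finite list from $\Phi$, repetitions allowed. Then some $Y\in\D$ satisfies $f(Y)\le0$ for all $f\in\Phi$.
\end{lemma}

\begin{proof}
It suffices to show that the closed convex sets $\{f_i\le\eps\}$, $i\le n$, meet for all $f_1,\dots,f_n\in\Phi$ and $\eps>0$. Suppose they do not. The set
\[
\{z\in\R^n:\ \text{for some }Y\in\D,\ z_i\ge f_i(Y)\text{ for all }i\}
\]
is convex, nonempty by hypothesis, and disjoint from $(-\infty,\eps)^n$. Separation gives a probability vector $a$ with $\sum a_if_i\ge\eps$ wherever all the $f_i$ are finite. Since the $f_i$ are bounded below, there are rationals $a_i'>a_i$ with $\sum a'_if_i\ge\eps/2$ on all of $\D$. Clearing denominators contradicts the hypothesis.
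\end{proof}

\subsection{Replication properties}

Let $\Lc$ be the space of $F\in L^1(\F_T)$ for which $N_t\,\E[F|\F_t]=\E[F]+(\pi\cdot S)_t$ for some $\pi$. These are the replicable claims, expressed in units of $N$. Constants belong to $\Lc$.

The space $\Lc$ is closed in $L^1$. Indeed, martingales whose terminal values converge in $L^1$ converge in the semimartingale topology, multiplication by $N$ is continuous for that topology, and the stochastic integrals with respect to $S$ form a closed set \cite{Emery,Memin}.

\begin{lemma}\label{lem:rep}
We have $\zeta\in\D$. If $c$ is a plan with $\langle\zeta,c\rangle<\infty$, then $p(c)=\langle\zeta,c\rangle$ if and only if $\int\zeta c\,d\kappa\in\Lc$.
\end{lemma}

\begin{proof}
We may assume that $c$ is not a.e.\ zero, and that $p(c)$ or $\langle\zeta,c\rangle$ is finite. Put $A_t=\int_{[0,t]}Dc\,d\kappa$ and $F_t=\int_{[0,t]}\zeta c\,d\kappa$. Integration by parts gives $NF=A+F_-\cdot N$.

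If $X=x+\pi\cdot S\ge A$, then $X':=X+F_-\cdot N\ge NF\ge0$ belongs to $x\X$. Hence $\E[F_T]\le\E[X'_T/N_T]\le x$, which shows that $\zeta\in\D$. If $x=p(c)=\E[F_T]$, the supermartingale $X'/N$ is a martingale with terminal value $F_T$, so $F_T\in\Lc$. Conversely, if $F_T\in\Lc$, the process $N\,\E[F_T|\F_\cdot]-F_-\cdot N$ has the form $\E[F_T]+\pi\cdot S$ and dominates $A$.
\end{proof}

\begin{definition}
The market is \emph{complete} if $\Lc=L^1(\F_T)$. It is \emph{weakly complete} if $\int f(t,\zeta_t)\,\kappa(dt)\in\Lc$ whenever $f$ is Borel and $f(\cdot,\zeta)\in L^1(\mu)$.
\end{definition}

Weak completeness is the version for streams of the condition (WC) of \cite{SST}.

\section{The household problem}\label{sec:household}

\subsection{Risk aversion, impatience and dual elements}

Let $U(t,\omega,c)$ be concave and nondecreasing in $c\in(0,\infty)$, and optional and $\mu$-integrable for each $c>0$. Put $U(0):=U(0+)$ and
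\[
J_U(c):=\int U(c)\,d\mu,\qquad V_U(x):=\sup\{J_U(c):\ p(c)\le x\},
\]
where an integral is $-\infty$ if its negative part diverges. We call $U$ a \emph{member} if $V_U<\infty$. A member is \emph{deterministic} if it does not depend on $\omega$. A \emph{class} is a set of members stable under multiplication by positive constants, so that Pareto weights are absorbed in the utilities.

The dual elements are
\[
\tilde U(y):=\sup_{c>0}\,(U(c)-cy),\qquad \tilde J_U(Y):=\int\tilde U(Y)\,d\mu,\qquad \tilde V_U(y):=\sup_{x>0}\,(V_U(x)-xy).
\]
For $y>0$, the function $Y\mapsto\tilde J_U(yY)$ is convex on $\D$ and bounded below by $J_U(1)-yp(1)$. It is also lower semicontinuous. Indeed, if $Y_k\to Y$ a.e., Fatou's lemma applied to $\tilde U(yY_k)-U(\eps)+\eps yY_k\ge0$ gives
\begin{equation}\label{eq:fatou}
\tilde J_U(yY)\le\liminf_k\tilde J_U(yY_k)+\eps yp(1)\qquad\text{for every }\eps>0 .
\end{equation}

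A member is \emph{regular} if $\tilde V_U$ is finite on $(0,\infty)$ and $U=B\,u(c)$, where $B\ge0$ is optional, integrable and not a.e.\ zero, and $u$ is strictly increasing, strictly concave and $C^1$ with $u'(\infty)=0$. We then write $I:=(u')^{-1}$, extended by zero beyond $u'(0+)$.

\subsection{Value functions}

A \emph{household} is a finite list $U_1,\dots,U_n$ of members, and we write $J_i$, $V_i$ for $J_{U_i}$, $V_{U_i}$. Its values with a common portfolio and with separate accounts are
\begin{align*}
V(x)&:=\sup\Big\{\sum_iJ_i(c_i):\ p\Big(\sum_ic_i\Big)\le x\Big\},\\
\Vs(x)&:=\sup\Big\{\sum_iV_i(x_i):\ x_i>0,\ \sum_ix_i=x\Big\}.
\end{align*}
Problem \eqref{eq:problem} is the household with weights $B^1\one_{\{t<T\}}$, $B^2\one_{\{t<T\}}$ and $B^3\one_{\{t=T\}}$. Its members are regular under the assumptions of \cite{MNP}.

Since $p$ is monotone and subadditive,
\begin{equation}\label{eq:trivial}
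\Vs(x)\le V(x)\le\sum_iV_i(x)\le\Vs(nx).
\end{equation}
All these value functions are finite, concave and nondecreasing on $(0,\infty)$. In particular they are continuous, and $V_i(x)=\inf_{y>0}(\tilde V_i(y)+xy)$ for $x>0$.

\begin{definition}
The \emph{cost of separation} $\Lambda(\U)\in[1,\infty]$ of a class $\U$ is the infimum of the $\lambda\ge1$ such that $V(x)\le\Vs(\lambda x)$ for every household drawn from $\U$ and every $x>0$.
\end{definition}

By continuity, the infimum is attained when it is finite.

\section{Solution to the problem}\label{sec:solution}

\subsection{Solving the dual problem}

The next proposition is classical for smooth utilities \cite{KS,CCFM}. We adapt the minimax argument of Kramkov and Schachermayer \cite{KS} to cover all members.

\begin{proposition}\label{prop:dual}
For every household and every $y>0$,
\[
\tilde V(y):=\sup_{x>0}\,(V(x)-xy)=\min_{Y\in\D}\sum_i\tilde J_i(yY).
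\]
\end{proposition}

\begin{proof}
The inequality $U_i(c_i)\le\tilde U_i(yY)+yYc_i$ gives $\tilde V(y)\le\sum\tilde J_i(yY)$ for every $Y\in\D$. For the converse, assume that $\tilde V(y)<\infty$.

The set $\mathcal B_m$ of $n$-tuples of plans with values in $[1/m,m]$ is convex and weakly compact in $L^2(\mu)^n$. The function $\sum_i(J_i(c_i)-y\langle Y,c_i\rangle)$ is affine in $Y$. It is concave and norm continuous on $\mathcal B_m$, hence weakly upper semicontinuous there. Let $\tilde U_i^m(z):=\max_{1/m\le c\le m}(U_i(c)-cz)$. The minimax theorem \cite{Fan} and pointwise maximization give
\[
\inf_{Y\in\D}\sum_i\int\tilde U^m_i(yY)\,d\mu=\max_{\mathcal B_m}\Big(\sum_iJ_i(c_i)-y\,p\Big(\sum_ic_i\Big)\Big)\le\tilde V(y).
\]
Choose $Y_m$ within $1/m$ of the infimum, and let $Y\in\D$ be an a.e.\ limit of forward convex combinations of the $Y_m$. The functions $\tilde U_i^k$ are convex and increase with $k$. The argument for \eqref{eq:fatou}, with $\eps=1/k$, therefore yields
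\[
\sum_i\int\tilde U^k_i(yY)\,d\mu\le\tilde V(y)+nyp(1)/k .
\]
We conclude by monotone convergence as $k\to\infty$.
\end{proof}

\subsection{The optimal sharing rule}

\begin{definition}
Let $\lambda\ge1$. A deflator $Y$ is \emph{$\lambda$-dominant} for a class $\U$ if $\tilde J_U(\lambda Y)\le\tilde J_U(Y')$ for all $U\in\U$ and $Y'\in\D$.
\end{definition}

Replacing $U$ by $U/y$ and using Proposition \ref{prop:dual} with $n=1$, we can write this as
\begin{equation}\label{eq:dom}
\tilde J_U(\lambda yY)\le\tilde V_U(y),\qquad U\in\U,\ y>0 .
\end{equation}
For deterministic preferences the condition involves the market only.

\begin{proposition}\label{prop:ssd}
A deflator $Y$ is $\lambda$-dominant for the class of all deterministic members if and only if, for all $Y'\in\D$ and $k>0$,
\begin{equation}\label{eq:ssd}
\E[(k-\lambda Y_t)^+]\le\E[(k-Y'_t)^+]\qquad\text{for $\kappa$-a.e.\ }t .
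\end{equation}
\end{proposition}

\begin{proof}
For a Borel set $A\subset[0,T]$, the member $U=k\one_A(t)(c\wedge1)$ has $\tilde U(y)=\one_A(t)(k-y)^+$. This gives necessity.

Conversely, fix $Y'$. For $\kappa$-a.e.\ $t$, the variables $Y_t$ and $Y'_t$ are integrable and \eqref{eq:ssd} holds for all rational $k$, hence for all $k$. Letting $k\to\infty$ gives $\lambda\E[Y_t]\ge\E[Y_t']$. Now $\tilde U(t,\cdot)$ is an increasing limit of finite maxima of nonincreasing affine functions. Each such maximum has the form $a-by+\sum_jb_j(k_j-y)^+$ with $b,b_j\ge0$. Thus $\E[\tilde U(t,\lambda Y_t)]\le\E[\tilde U(t,Y_t')]$, and we integrate in $t$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\U$ be a class and $1\le\lambda<\infty$. Then $\Lambda(\U)\le\lambda$ if and only if there is a $\lambda$-dominant deflator for $\U$. Any such deflator $Y$ has the following properties.
\begin{enumerate}
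\item[(a)] If $U\in\U$, $x>0$ and $c$ is a plan with $\langle Y,c\rangle\le x$, then $J_U(c)\le V_U(\lambda x)$.
\item[(b)] For a household of regular members $U_i=B^iu_i$ of $\U$, let
\[
\Hc_i(y):=\int_{\{B^iY>0\}}Y\,I_i\big(yY/B^i\big)\,d\mu .
\]
For every $x>0$ there is $y>0$ with $\sum_i\Hc_i(y)=x$, and the shares $x_i:=\Hc_i(y)$ satisfy
\begin{equation}\label{eq:rule}
\sum_iV_i(x_i)\le V(x)\le\sum_iV_i(\lambda x_i).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
{\bf 1.} Suppose that $\Lambda(\U)\le\lambda$. For $U\in\U$ with $\tilde V_U(1)<\infty$, put $f_U(Y):=\tilde J_U(\lambda Y)-\tilde V_U(1)$. Any finite list of such members is a household, so Proposition \ref{prop:dual} gives
\[
\min_{Y\in\D}\sum_i\tilde J_i(\lambda Y)=\sup_{x>0}\,(V(x)-\lambda x)\le\sup_{x>0}\,(\Vs(\lambda x)-\lambda x)=\sum_i\tilde V_i(1).
\]
By Lemma \ref{lem:minimax}, one $Y\in\D$ satisfies $\tilde J_U(\lambda Y)\le\tilde V_U(1)$ for all these $U$. The inequality is trivial for the other members. Since $\tilde V_U(1)=\min_\D\tilde J_U$, the deflator $Y$ is $\lambda$-dominant.

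{\bf 2.} Let $Y$ be $\lambda$-dominant. If $\langle Y,c\rangle\le x$, then \eqref{eq:dom} gives
\[
J_U(c)\le\tilde J_U(\lambda yY)+\lambda yx\le\tilde V_U(y)+\lambda xy .
\]
Minimizing over $y$ proves (a). Given plans with $p(\sum c_i)<x$, choose $x_i>\langle Y,c_i\rangle$ with sum $x$. Then $\sum J_i(c_i)\le\Vs(\lambda x)$ by (a). As $V$ is continuous, $\Lambda(\U)\le\lambda$.

{\bf 3.} For (b), put $G_i(y):=\tilde J_i(yY)$, which is finite by \eqref{eq:dom}. On $\{B^iY>0\}$ its integrand has derivative $-YI_i(yY/B^i)$ in $y$. Elsewhere the integrand does not depend on $y$. By Tonelli's theorem, $G_i(y)-G_i(y')=\int_y^{y'}\Hc_i$. The nonincreasing function $\Hc_i$ is therefore finite. By dominated convergence it is continuous and vanishes at infinity.

The set $\{B^iY>0\}$ is not null. Otherwise $G_i(\lambda)=u_i(\infty)\int B^id\mu$. This number would be finite and, as $\zeta>0$, strictly larger than $\tilde J_i(\zeta)$, which contradicts dominance. Hence $\Hc_i(0+)=\infty$, and the required $y$ exists.

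Since $G_i'(y)=-x_i$, the point $y$ minimizes the convex function $z\mapsto G_i(z)+zx_i$. By Proposition \ref{prop:dual} and \eqref{eq:dom},
\[
V(x)\le\sum_i\big(G_i(y)+yx_i\big)=\sum_i\inf_{z>0}\big(G_i(z)+zx_i\big)\le\sum_i\inf_{z>0}\big(\tilde V_i(z/\lambda)+zx_i\big).
\]
If $x_i>0$, the last infimum is $V_i(\lambda x_i)$. If $x_i=0$, it is at most $V_i(0)=J_i(0)$. Indeed, $\tilde V_i(z)\le\tilde J_i(z(Y+\zeta)/2)\le G_i(z/2)<\infty$, and the middle term decreases to $J_i(0)$ as $z\to\infty$. This proves the right inequality in \eqref{eq:rule}. The left one follows from the subadditivity of $p$.
\end{proof}

When $\Lambda(\U)$ is finite we may take $\lambda=\Lambda(\U)$. The deflator is then chosen before the household is known, and yet no other way of dividing wealth has a better guarantee over the class in that market. By (a), the guarantee also holds member by member: each one is credited with $\lambda$ times the $Y$-value of her part of the common plan.

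\subsection{Delineation of the markets where the rule is exact}

A \emph{power household} is a household \eqref{eq:problem} with $u_i(c)=c^{\gamma_i}/\gamma_i$, $\gamma_i<0$, and nonnegative discount rates.

\begin{theorem}\label{thm:exact}
In a complete market, $\zeta$ is $1$-dominant for the class of all members. In a weakly complete market, it is $1$-dominant for the class of deterministic members. If $\F_{T-}=\F_T$, the following are equivalent:
\begin{enumerate}
\item[(i)] $V=\Vs$ for every household of deterministic members;
\item[(ii)] $V=\Vs$ for every power household with constant discount rates;
\item[(iii)] the market is weakly complete.
\end{enumerate}
Under the same condition, $V=\Vs$ for every power household with bounded adapted discount rates if and only if the market is complete.
\end{theorem}

\begin{proof}
{\bf 1.} In a complete market, Lemma \ref{lem:rep} gives $p(c)=\langle\zeta,c\rangle$ for all bounded plans. Every deflator is then at most $\zeta$, so $\zeta$ is $1$-dominant. In a weakly complete market the same equality holds for $c=\one_A(t)\one_{\{\zeta<k\}}$. For $Y'\in\D$ we get
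\[
\int\one_A(k-Y')^+d\mu\ge\int c\,(k-Y')\,d\mu\ge\int c\,(k-\zeta)\,d\mu=\int\one_A(k-\zeta)^+d\mu ,
\]
and Proposition \ref{prop:ssd} applies. With Theorem \ref{thm:main}, this proves both sufficiency statements. Clearly (i) implies (ii).

{\bf 2.} Suppose that $V=\Vs$ for all power households with rates of one of the two kinds. The conjugate of $Bc^\gamma/\gamma$ is $-wy^q/q$, where $q=\gamma/(\gamma-1)\in(0,1)$ and $w=B^{1-q}$. For fixed $q$, the process $w$ ranges over all discount factors of the kind considered.

The equality $V=\Vs$ gives $\tilde V(1)=\sum\tilde V_i(1)$, with all terms finite. By Proposition \ref{prop:dual}, a dual minimizer of the household minimizes each $\tilde J_i$. So any two of the functionals $Y\mapsto\E\int_0^Tw_tY_t^q\,dt$ have a common maximizer in $\D$. By strict concavity, each maximizer is unique $dt\otimes\P$-a.e. Hence one $Y$ maximizes them all.

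Compare $Y$ with $(Y+\eps Y')/(1+\eps)$, for $Y'\in\D$:
\[
\E\int_0^Tw\,\frac{(Y+\eps Y')^q-Y^q}{\eps}\,dt\le\frac{(1+\eps)^q-1}{\eps}\,\E\int_0^TwY^q\,dt .
\]
Let $\eps\downarrow0$ and use monotone convergence. The choice $Y'=\zeta$ shows that $Y>0$ a.e.\ on $[0,T)$, and in general
\begin{equation}\label{eq:foc}
\E\int_0^TwY'Y^{q-1}dt\le\E\int_0^TwY^q\,dt .
\end{equation}

Take $w=1$, $Y'=\zeta$ and $q\downarrow0$. Fatou's lemma and the bound $Y^q\le1+Y$ give $\E\int_0^T\zeta/Y\,dt\le T$. The plan $\one_{\{t<T\}}/\zeta$ has price $T$ by Lemma \ref{lem:rep}, so $\E\int_0^TY/\zeta\,dt\le T$ as well. Since $z+1/z>2$ for positive $z\ne1$, we have $Y=\zeta$ a.e.\ on $[0,T)$. Now \eqref{eq:foc} says that $p(c)=\langle\zeta,c\rangle$ for $c=w\zeta^{q-1}\one_{\{t<T\}}$. By Lemma \ref{lem:rep},
\begin{equation}\label{eq:inL}
\int_0^Tw_t\zeta_t^q\,dt\in\Lc,\qquad 0<q<1 .
\end{equation}

{\bf 3.} Consider constant rates, and let $m$ be the image of $dt\otimes\P$ under $(t,\log\zeta_t)$. The functions $e^{-bt+qz}$, with $b>0$ and $0<q<1$, span a dense subspace of $L^1(m)$. Indeed, if a bounded $h$ annihilates them, the Laplace transform of $h\,dm$ vanishes on an open set, so $h=0$. As $\Lc$ is closed, \eqref{eq:inL} shows that it contains $\int_0^Tf(t,\zeta_t)\,dt$ whenever $f(\cdot,\zeta)$ is integrable.

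Because $\F_{T-}=\F_T$, local martingales do not jump at $T$. Applying this to $Z$ and $ZN$, for some $Z\in\Z$, we see that $\zeta$ is continuous at $T$. For bounded continuous $f$, the variable $f(\zeta_T)$ is thus the $L^1$ limit of $\eps^{-1}\int_{T-\eps}^Tf(\zeta_t)\,dt$. By density, $\Lc$ contains every integrable function of $\zeta_T$. So (ii) implies (iii).

{\bf 4.} Consider adapted rates. For $s<T$ and $A\in\F_s$, take $w_t=\exp(-\one_A(t-s)^+)$ and let $q\downarrow0$ in \eqref{eq:inL}. This gives $T-a\one_A\in\Lc$ for a constant $a>0$, so $\one_A\in\Lc$. These indicators span a dense subspace of $L^1(\F_{T-})=L^1(\F_T)$, and the market is complete.
\end{proof}

In the market of \cite{MNP}, $\zeta$ is the state price density, and Theorem \ref{thm:main}(b) with $Y=\zeta$ and $\lambda=1$ is their sharing rule. With deterministic discount rates, the same formula is exact in every weakly complete market. An incomplete example is a stock driven by a Brownian motion $W$, with interest rate and price of risk adapted to $W$, and a positive volatility that depends on other sources of noise.

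\section{Application}\label{sec:application}

\subsection{Explicit constants when risk aversion is bounded below}

Fix $\gamma\le1$. Let $\psi(c)=c^\gamma/\gamma$, or $\psi=\log$ if $\gamma=0$. A function $u$ is \emph{$\gamma$-averse} if $u=\phi\circ\psi$ with $\phi$ concave and nondecreasing. For smooth $u$ with $u'>0$, this means that relative risk aversion is at least $1-\gamma$. Every concave nondecreasing function is $1$-averse.

A variable or a plan is \emph{tame} if it lies between two positive constants. For a probability $\nu$ and a tame $\xi$, let $M_\nu(\xi):=\psi^{-1}(\int\psi(\xi)\,d\nu)$, and write $M:=M_\P$. This certainty equivalent is positively homogeneous. The tangent inequality for $\psi$ at $\xi/M_\nu(\xi)$, evaluated at $\xi'/M_\nu(\xi')$, gives
\begin{equation}\label{eq:super}
M_\nu(\xi')\le\int\xi'\,\big(\xi/M_\nu(\xi)\big)^{\gamma-1}d\nu ,
\end{equation}
with equality for $\xi'=\xi$. In particular $M_\nu$ is superadditive.

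The best certainty equivalent return of the market is
\[
R:=\sup\{M(\xi):\ \xi\text{ tame},\ \xi\le X_T\text{ for some }X\in\X\}\in[1,\infty].
\]
Let $B\ge0$ be an optional integrable weight, not a.e.\ zero, and let $\nu$ be the probability proportional to $B\,d\mu$. The corresponding return, relative to an annuity, is
\[
R_B:=p(\one_{\{B>0\}})\,\sup\{M_\nu(c):\ c\text{ tame on }\{B>0\},\ p(c)\le1\}\in[1,\infty].
\]
If $r$ is deterministic and $B=\one_{\{t=T\}}$, the two factors are at most $D_T$ and $R/D_T$, so $R_B\le R$. Finally, for $n\ge2$ and $\rho\in[1,\infty]$, put
\[
\lambda_n(\rho):=n-(n-1)\rho^{-1/(n-1)} .
\]
Then $\lambda_2(\rho)=2-1/\rho$, and $\lambda_n(\rho)$ increases to $1+\log\rho$ as $n\to\infty$.

\begin{theorem}\label{thm:bounds}
Consider a household with $n\ge2$ members, and let $x>0$.
\begin{enumerate}
\item[(a)] If $r$ and the members are deterministic, and every $U_i(t,\cdot)$ is $\gamma$-averse, then
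\[
V(x)\le\Vs\big(\min(n,R)\,x\big).
\]
\item[(b)] If $U_i=Bu_i$ with a common weight $B$ and $\gamma$-averse functions $u_i$, then
\[
V(x)\le\Vs\big(\lambda_n(R_B)\,x\big).
\]
Here $r$ and $B$ may be random.
\end{enumerate}
\end{theorem}

\begin{proof}
{\bf 1.} By \eqref{eq:trivial}, the factor $n$ always works. We may thus assume $R<\infty$ in (a) and $R_B<\infty$ in (b). If $p(\sum c_i)<x$, the tame plans $(c_i\wedge m)+\eps$ are jointly financed by $x$ for small $\eps$. As $m\to\infty$, their utilities increase to $J_i(c_i+\eps)\ge J_i(c_i)$. Since $V$ is continuous, it suffices to bound $\sum J_i(c_i)$ for tame plans whose sum $C$ satisfies $p(C)\le x$.

{\bf 2.} For (a), give member $i$ the deterministic plan $\bar c_{i,t}:=M(c_{i,t})$. Jensen's inequality gives $J_i(\bar c_i)\ge J_i(c_i)$, and the capital $x_i:=\int D\bar c_i\,d\kappa$ finances $\bar c_i$. The variable $\xi:=\int DC\,d\kappa$ is tame and at most $xX_T$ for some $X\in\X$. Apply \eqref{eq:super} to $\xi'=D_tc_{i,t}$, integrate in $t$ and sum over $i$. This gives $\sum x_i\le M(\xi)\le Rx$, which proves (a).

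{\bf 3.} For (b), each member will hold an annuity and a fraction of $C$. For $c$ tame on $\{B>0\}$, let $q_c$ be its quantile function under $\nu$, and put
\[
Q_v(c):=\psi^{-1}\Big(\frac1v\int_0^v\psi(q_c(z))\,dz\Big),\qquad0<v\le1 .
\]
This is continuous and nondecreasing in $v$, and $Q_1=M_\nu$. It is the minimum of $M_{\nu'}(c)$ over the probabilities $\nu'\le\nu/v$. Hence $Q_v$ is positively homogeneous and superadditive.

Let $b:=p(\one_{\{B>0\}})$, $g_i(v):=(b/x)Q_v(c_i)$ and $g:=\sum_ig_i$. Then
\begin{equation}\label{eq:g}
g(v)\le(b/x)\,Q_v(C)\le R_B,\qquad0<v\le1 .
\end{equation}
Extend $g_i$ to $[-1,0]$ by $g_i(v):=(1+v)g_i(0+)$. We claim that there are $\alpha_i>0$ and $\eta_i\ge0$ with
\begin{equation}\label{eq:claim}
g_i\le\alpha_i+\eta_i\,g\ \text{ on }[-1,1],\qquad\sum_i(\alpha_i+\eta_i)\le\lambda_n(R_B).
\end{equation}

{\bf 4.} To prove the claim, let $s:=R_B^{-1/(n-1)}\in(0,1]$. If $g(1)\le s$, take $\alpha_i=g_i(1)$ and $\eta_i=0$. Otherwise choose $v_0\in(-1,1)$ with $g(v_0)=s$, and set
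\[
\alpha_i:=g_i(v_0),\qquad\eta_i:=\max_{v_0\le v\le1}\frac{g_i(v)-\alpha_i}{g(v)} .
\]
The first part of \eqref{eq:claim} holds because $g_i$ is nondecreasing. Let $v_i$ attain the maximum, and label the members so that $v_0\le v_1\le\dots\le v_n$. For $0\le k\le n$, put $z_k:=g(v_k)$ and
\[
\sigma_k:=s+\sum_{i=1}^k\eta_iz_i=\sum_{i\le k}g_i(v_i)+\sum_{i>k}g_i(v_0)\le z_k .
\]
We have $\sigma_0=z_0=s$ and $\sum_k\eta_k=\sum_{k=1}^n(\sigma_k-\sigma_{k-1})/z_k$. Since the $z_k$ are nondecreasing, the last sum is a nondecreasing function of each of $\sigma_1,\dots,\sigma_n$. Replace them by $z_1,\dots,z_n$ and use the inequality of arithmetic and geometric means:
\[
\sum_k\eta_k\le\sum_{k=1}^n\Big(1-\frac{z_{k-1}}{z_k}\Big)\le n-n\Big(\frac{s}{R_B}\Big)^{1/n}=n-ns .
\]
Adding $\sum\alpha_i=s$ proves \eqref{eq:claim}.

{\bf 5.} The plan $c_i':=(\alpha_ix/b)\one_{\{B>0\}}+\eta_iC$ has price at most $(\alpha_i+\eta_i)x$. By superadditivity, \eqref{eq:g} and \eqref{eq:claim},
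\[
Q_v(c_i')\ge\frac xb\big(\alpha_i+\eta_ig(v)\big)\ge Q_v(c_i),\qquad0<v\le1 .
\]
So the integrated quantile function of $\psi(c'_i)$ dominates that of $\psi(c_i)$. This is equivalent to dominance for all concave nondecreasing test functions \cite[Section 4.A]{SS}. As $u_i$ is $\gamma$-averse, $J_i(c_i')\ge J_i(c_i)$ for every $i$, and (b) follows.
\end{proof}

The bounds $R$ and $1+\log R_B$ do not depend on $n$. When they are finite, Theorem \ref{thm:main} therefore provides a dominant deflator, and the rule \eqref{eq:rule}, with these factors.

\subsection{Extremal It\^o markets}

Neither constant can be lowered. The examples use satiated utilities and, for (a), members who consume during disjoint periods. In each of them a rare unhedgeable event decides which member is expensive to serve.

\begin{proposition}\label{prop:sharp}
Let $n\ge2$, $\gamma\le1$ and $1<\rho<\infty$. If $1\le\lambda<\min(n,\rho)$, there are an It\^o market with one stock, $r=0$ and $R\le\rho$, a household as in Theorem \ref{thm:bounds}(a), and $x>0$, such that $V(x)>\Vs(\lambda x)$. If $1\le\lambda<\lambda_n(\rho)$, the same holds with a household as in Theorem \ref{thm:bounds}(b) and $B=\one_{\{t=T\}}$.
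\end{proposition}

\begin{proof}
{\bf 1. The market.} Take $T=2n$ and the filtration of two independent Brownian motions $W$ and $W'$. For a small $\eps>0$, let $K\in\{0,\dots,n\}$ be a function of $W'_1$ with $\P(K=j)=\eps^j$ for $j\ge1$. We will choose numbers $m_0,\dots,m_n\ge1$ and unit intervals $E_0,\dots,E_n\subset[1,T]$, independently of $\eps$.

Let $A$ be the event that the increment of $W$ over $E_K$ exceeds the $\eps^{n+1}$-quantile of the standard normal law. It is independent of $K$, and $\P(A^c)=\eps^{n+1}$. Put $Z_T:=1/m_K$ on $A$. On $A^c$, give $Z_T$ the value, depending on $K$ and at least one, for which $\E[Z_T|K]=1$. The martingale $Z_t=\E[Z_T|\F_t]$ equals one before $E_K$ and $Z_T$ after $E_K$. It satisfies $dZ=-Z\theta\,dW$ for some $\theta$.

Let $r=0$ and $dS=S(\theta\,dt+dW)$. Then $Z\in\Z$ and $N=1/Z$. Investing in $N$ during $E_K$ multiplies wealth by $m_K$ on $A$.

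The martingale $L^j_t:=\P(K=j|\F_t)/\P(K=j)$ is driven by $W'$. So $Z(\delta+(1-\delta)L^j)\in\Z$ for $0<\delta<1$, and $ZL^j\in\D$. Since $Z_T\ge1/m_K$, it follows that $\E[X_T\one_{\{K=j\}}]\le m_j\P(K=j)$ for all $X\in\X$. As $M(\xi)\le\E[\xi]$, we get
\begin{equation}\label{eq:Rbound}
R\le\E[m_K].
\end{equation}

{\bf 2. The household.} For $j=1,\dots,n$, we will choose a set of dates $\Delta_j\subset[1,T]$ with $\kappa(\Delta_j)=1$, constants $a_j,k_j>0$ independent of $\eps$, and an event $\Gamma_j\supset\{K\le j\}\cap A$ known at the dates of $\Delta_j$, such that
\begin{equation}\label{eq:design}
p\Big(\sum_ja_j\one_{\Delta_j}\one_{\Gamma_j}\Big)\le1,\qquad Z=k_j\ \text{ on }\Delta_j\times(\{K=j\}\cap A).
\end{equation}
Member $j$ has the $\gamma$-averse utility
\[
U_j(t,c):=\eps^{-j-1/2}\,\one_{\Delta_j}(t)\,\big(\psi(c\wedge a_j)-\psi(a_j)\big)\le0 .
\]
Fix $h>0$ and let $x=1+nh$. This capital finances the plans $\one_{\Delta_j}(h+a_j\one_{\Gamma_j})$ jointly. Since $\P(\Gamma_j^c)=O(\eps^{j+1})$, their utilities are $O(\sqrt\eps)$. Hence $V(x)>-1$ for small $\eps$.

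Suppose that $\Vs(\lambda x)\ge V(x)$. There are then plans $c_j$ with $\sum p(c_j)\le\lambda x$ and $J_j(c_j)>-1$ for every $j$. By concavity of $\psi$,
\[
\psi'(a_j)\,\E\int_{\Delta_j}(a_j-c_j)^+d\kappa\le\eps^{j+1/2}.
\]
Pricing with the deflator $ZL^j$ gives
\[
p(c_j)\ge k_j\,\eps^{-j}\,\E\Big[\one_{\{K=j\}\cap A}\int_{\Delta_j}c_j\,d\kappa\Big]\ge k_ja_j-O(\sqrt\eps).
\]
Thus, if $\lambda<\sum_jk_ja_j$, we have $V(x)>\Vs(\lambda x)$ once $h$, and then $\eps$, are small enough.

{\bf 3. A common date.} Let $E_j=[1,2]$, $\Delta_j=\{T\}$ and $\Gamma_j=\{K\le j\}\cap A$. Put $m_0=\rho$ and $m_j=\rho^{(n-j)/(n-1)}$ for $j\ge1$. Let $a_j=m_j-m_{j+1}$ for $j<n$, and $a_n=1$. Then $\sum_ja_j\one_{\Gamma_j}=m_K\one_A\le N_T$, so \eqref{eq:design} holds with $k_j=1/m_j$. We have $\sum k_ja_j=\lambda_n(\rho)$, and $R\le\rho$ by \eqref{eq:Rbound}.

{\bf 4. Different dates.} Fix $1<\rho'<\rho$ and $\ell>1$. Put $E_0=E_n=[1,2]$, $m_0=\rho'$, $m_n=1$ and $\Delta_n=\{T\}$. For $1\le j<n$, put
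\[
\Delta_j=[2j,2j+1],\qquad E_j=[2j+1,2j+2],\qquad m_j=\ell .
\]
Let $\Gamma_j=\{K=j\}\cup(\{K<j\}\cap A)$, which belongs to $\F_{2j}$. Let all the $a_j$ equal $a:=\min(\rho'/n,(1+n/\ell)^{-1})$.

If $K=0$, the household pays everyone on $A$ by investing $na/\rho'$ during $E_0$. If $K=j\ge1$, it pays member $j$ from cash, and pays the later members on $A$ by investing at most $na/\ell$ during $E_j$. So \eqref{eq:design} holds with $k_j=1$. The sum $\sum k_ja_j=na$ tends to $\min(n,\rho)$ as $\rho'\uparrow\rho$ and $\ell\to\infty$. For fixed $\rho'$ and $\ell$, \eqref{eq:Rbound} gives $R\le\rho$ when $\eps$ is small.
\end{proof}

\subsection{Numerical illustration with a mean reverting price of risk}

Let $\gamma=0$ and let $r$ be deterministic. If $\xi\le X_T$ with $X\in\X$, then $\E[\xi/N_T]\le1$, so Jensen's inequality gives $\log R\le\E[\log N_T]$. In an It\^o market whose minimal price of risk $\theta$ is square integrable, $\E[\log N_T]=\frac12\E\int_0^T|\theta_t|^2dt$. For the class $\U$ of $0$-averse terminal wealth investors, Theorem \ref{thm:bounds}(b) yields
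\[
\Lambda(\U)\le1+\frac12\,\E\int_0^T|\theta_t|^2dt .
\]

Take $d\theta_t=-\lambda_\theta(\theta_t-\bar\theta)\,dt+\sigma_\theta\,dW^\theta_t$ with $\theta_0=\bar\theta$. The Brownian motion $W^\theta$ may have any correlation with the stock, as in Kim and Omberg \cite{KO}, whereas \cite{MNP} requires perfect correlation. Then
\[
\log R\le\frac T2\Big(\bar\theta^2+\frac{\sigma_\theta^2}{2\lambda_\theta}\Big).
\]
For the values $(\sigma_\theta,\lambda_\theta,\bar\theta)=(0.0655,\,0.2712,\,0.9456)$ used in \cite{MNP}, the right side is at most $0.452\,T$. When $T=1$, the factor is at most $1.37$ for two terminal wealth investors, at most $1.46$ for any number of them, and at most $1.58$ for arbitrary deterministic time preferences. When $T=10$, the last two bounds become $5.52$ and $92$. These figures are guarantees for all utilities with relative risk aversion at least one. We do not claim that they are attained in this particular model.

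\end{document}
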